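# A SHORT PROOF OF APPROXIMATE OPTIMALITY IN SEQUENTIAL RESPONSE OPTIMISATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $r^\top(x)\theta$ is to be maximised over $N$ steps, while $\theta$ is learnt from Gaussian observations of variance $\sigma^2$. Pronzato and Thierry proposed an explicit design rule and stated that its expected gain and its design points are within $O(\sigma^4)$ of the optimal ones. We prove this without backward induction, by completing one square in the total gain. The proof needs $r$ to have Lipschitz third derivatives. The original statement assumes only two continuous derivatives, but an example shows that it is then false. Under that assumption the same proof gives $o(\sigma^2)$, and the exponent cannot be improved.

*Key words and phrases.* Certainty equivalence, dual control, innovations, sequential design, small noise.

## 1. INTRODUCTION

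Let $\mathcal X\subset\mathbb R^q$ be compact, and let $r$, with values in $\mathbb R^p$, be of class $C^2$ on a neighbourhood of $\mathcal X$. Points $x_1,\dots,x_N\in\mathcal X$ are chosen one after another and produce the observations
$$y_i=r^\top(x_i)\theta+\epsilon_i .$$
The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\theta\sim\mathcal N(\tilde\theta^0,\sigma^2\Omega)$, with $\Omega$ positive definite. A strategy makes each $x_{k+1}$ measurable for the $\sigma$-field $\mathcal F_k$ of the first $k$ observations. The aim is to maximise $E\sum_i w_i r^\top(x_i)\theta$ for given weights $w_i>0$.

The optimal gains to go are $j_N(x)=w_NE\{r^\top(x)\theta\mid\mathcal F_{N-1}\}$ and
$$j_{k+1}(x)=E\Big\{w_{k+1}r^\top(x)\theta+\max_{\xi\in\mathcal X}j_{k+2}(\xi)\;\Big|\;\mathcal F_k\Big\},\qquad x_{k+1}=x. \tag{1.1}$$
(The statement in [8] has an extra factor $w_{k+2}$ here, a misprint absent from its proof.) By continuity and compactness the maxima are attained, and maximisers can be chosen measurably, see [2]. We use only the standard meaning of (1.1): $j_{k+1}(x)$ is the largest conditional expected gain over steps $k+1,\dots,N$ among strategies with $x_{k+1}=x$.

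The main result of Pronzato and Thierry [8, Theorem 3.2] is an explicit approximation $J_{k+1}$ of $j_{k+1}$, together with three error bounds of order $\sigma^4$. They concern the optimal gain, the gain of the rule that maximises $J_{k+1}$, and the distance between the maximisers of $j_{k+1}$ and $J_{k+1}$. Their proof, the only one we know of, runs a backward induction for each of the two gains. Every step uses a perturbation lemma for maximisers and an expansion, taken from [9], of the maximal response around the previous estimate.

Two points in that proof need repair. First, an expansion with remainder $O(\sigma^4)$ needs more than the two derivatives assumed. In fact **all three bounds can fail for $r\in C^2$, and even for $r\in C^3$**, so the statement as printed cannot be proved. Second, the remainder $j_{k+1}-J_{k+1}$ is bounded only in size, and a perturbation of size $\sigma^4$ can move a maximiser by $\sigma^2$.

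We prove all three bounds when $r\in C^{3,1}$, that is, when its third derivatives are Lipschitz. This covers polynomial regression. No gain to go is expanded or differentiated, and no remainder is carried from step to step. One identity produces $J_{k+1}$, and one lemma treats the rule and the optimal strategy together.

The ingredients are classical. Completing the square is the usual device of linear-quadratic control [1], and the innovation form of the posterior mean is used for sequential design in, *e.g.*, [4]. Lemma 3.1 is a form of the first-order certainty equivalence of Malinvaud [5], see also Theil [10]. Small-noise expansions in stochastic control go back to Fleming [3]. In discrete time, [6] and [7] obtain the fourth-order optimality of certainty equivalence through the dynamic programming recursion, and [7] also expands the cost of a smooth policy along sample paths. The closest general result, in [6], assumes $C^\infty$ data, bounded noise and no constraints, and locates the optimal control to order $\sigma^2$. None of these results is used below.

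Section 2 derives the identity and Section 3 proves the theorem. Section 4 treats $r\in C^2$ and gives the counterexample. Section 5 concludes.

## 2. SOME EXACT FORMULAS FOR THE EXPECTED GAIN

### 2.1. The design rule.

Given $\mathcal F_k$, the law of $\theta$ is $\mathcal N(\tilde\theta^k,\sigma^2P_k)$, with $P_k^{-1}=\Omega^{-1}+\sum_{i\le k}r(x_i)r^\top(x_i)$.

Call $\theta$ *regular* if $r^\top(\cdot)\theta$ has a unique maximiser $x^*(\theta)$ in $\mathcal X$, this point is interior, and the Hessian $-A_\theta$ there is negative definite. Let $D_\theta$ be the Jacobian matrix of $r$ at $x^*(\theta)$, and put
$$H(\theta)=D_\theta A_\theta^{-1}D_\theta^\top .$$
This is the matrix $D_\theta\,\partial x^*/\partial\theta^\top$ of [8], as one sees by differentiating $D_\theta^\top\theta=0$.

For $k\le N-2$ and $\tilde\theta^k$ regular, write $r_*=r[x^*(\tilde\theta^k)]$, $H=H(\tilde\theta^k)$ and $\Omega_{n,k}=(P_k^{-1}+n\,r_*r_*^\top)^{-1}$. The approximation of [8] is
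$$J_{k+1}(x)=w_{k+1}r^\top(x)\tilde\theta^k+\sum_{n=0}^{N-k-2}w_{k+n+2}\Big\{r_*^\top\tilde\theta^k+\frac{\sigma^2}{2}\operatorname{trace}H\big(P_k-[\Omega_{n,k}^{-1}+r(x)r^\top(x)]^{-1}\big)\Big\}. \tag{2.1}$$
*The rule* chooses a maximiser $\bar x_{k+1}$ of $J_{k+1}$. By the rank-one inversion formula, this means
$$\bar x_{k+1}\in\arg\max_{x\in\mathcal X}\Big\{w_{k+1}r^\top(x)\tilde\theta^k+\frac{\sigma^2}{2}\sum_{n=0}^{N-k-2}w_{k+n+2}\frac{r^\top(x)\Omega_{n,k}H\Omega_{n,k}r(x)}{1+r^\top(x)\Omega_{n,k}r(x)}\Big\}. \tag{2.2}$$
If $\tilde\theta^k$ is not regular, any measurable choice is allowed. The last point $\bar x_N$ maximises $r^\top(\cdot)\tilde\theta^{N-1}$.

All estimates at step $k$ are for $\sigma\to0$, with the horizon, the weights and the current state $(\tilde\theta^k,P_k)$ fixed. The posterior at step $k$ can serve as a new prior, so we take $k=0$ in the proofs.

Assume that $m=\tilde\theta^0$ is regular, and translate $\mathcal X$ so that $x^*(m)=0$. Write $g(x)=r^\top(x)m$, $A=A_m$ and $D=D_m$. Regularity and compactness give $c>0$ such that
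$$g(0)-g(x)\ge c\|x\|^2,\qquad x\in\mathcal X. \tag{2.3}$$
For $\theta$ near $m$, (2.3) confines the maximisers of $r^\top(\cdot)\theta$ to a small ball on which its Hessian is below $-A/2$. Hence all such $\theta$ are regular, and $H(\theta)$ is bounded near $m$.

### 2.2. Innovations.

Define
$$s_i=[1+r^\top(x_i)P_{i-1}r(x_i)]^{1/2},\qquad b_i=\frac{P_{i-1}r(x_i)}{s_i},\qquad e_i=\frac{y_i-r^\top(x_i)\tilde\theta^{i-1}}{s_i}.$$
The Gaussian updating formulas read
$$\tilde\theta^{i}=m+\sum_{l\le i}b_le_l,\qquad P_i=P_0-\sum_{l\le i}b_lb_l^\top . \tag{2.4}$$
Given $\mathcal F_{i-1}$, $e_i$ is $\mathcal N(0,\sigma^2)$. So $e=(e_1,\dots,e_{N-1})$ has the law $\mathcal N(0,\sigma^2I)$ *under every strategy*. Observations and innovations determine each other recursively. We may therefore regard a strategy as a first point $x_1=x$ and a *continuation* $z=(x_2,\dots,x_N)$, where $x_i$ is any $\mathcal X$-valued Borel function of $e_1,\dots,e_{i-1}$.

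Since $E\tilde\theta^{i-1}=m$, the expected gain $E\sum_iw_ir^\top(x_i)\tilde\theta^{i-1}$ equals
$$G(x,z)=w_1g(x)+g(0)\sum_{i\ge2}w_i+E\,\Phi(x,z,e),\qquad \Phi=\sum_{i\ge2}w_i[r(x_i)-r(0)]^\top\Big(m+\sum_{l<i}b_le_l\Big). \tag{2.5}$$
Each $b_l$ is a $C^\infty$ function of $r(x_1),\dots,r(x_l)$. Thus $\Phi$ is a $C^\infty$ function of $r(x_1),\dots,r(x_N)$ and $e$. It is affine in $e$ and does not involve $\sigma$.

### 2.3. Completing the square.

Let $b_l^0(x)$ be the value of $b_l$ for the design $(x,0,\dots,0)$. Define $u=(u_2,\dots,u_N)$ and $Q$ by
$$u_i=A^{-1}D^\top\sum_{l<i}b_l^0(x)e_l,\qquad Q(z)=\frac12\sum_{i\ge2}w_i\,x_i^\top Ax_i .$$
For fixed $x$, the second-order Taylor polynomial of $\Phi$ at $(z,e)=0$ is $\sum_{i\ge2} w_i(x_i^\top Au_i-\frac12x_i^\top Ax_i)$. Denoting the remainder by $T$, we have
$$\Phi=Q(u)-Q(z-u)+T. \tag{2.6}$$
By (2.4), applied to the design $(x,0,\dots,0)$,
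$$E\,u_i^\top Au_i=\sigma^2\operatorname{trace}H\sum_{l<i}b_l^0b_l^{0\top}=\sigma^2\operatorname{trace}H\big(P_0-[\Omega_{i-2,0}^{-1}+r(x)r^\top(x)]^{-1}\big).$$
These are the terms of (2.1), so
$$J_1(x)=w_1g(x)+g(0)\sum_{i\ge2}w_i+E\,Q(u). \tag{2.7}$$
Every strategy therefore satisfies the identity
$$G(x,z)=J_1(x)-E\,Q(z-u)+E\,T. \tag{2.8}$$

## 3. APPROXIMATE OPTIMALITY WITH FINITE HORIZON

Put $\lambda=\sigma+\|e\|$. Bounds written $O(\lambda^a)$ hold almost surely, with nonrandom constants independent of $x$ and $\sigma$. Since the $e_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, for $a>0$ we have
$$E\lambda^a=O(\sigma^a),\qquad E\{\lambda^a\mid\mathcal F_i\}=O(\lambda^a).$$
Below, $\delta>0$ is a sufficiently small constant. A quantity that is $O(1+\lambda^a)$ is automatically $O(\lambda^a)$ on $\{\lambda>\delta\}$, so it only needs to be estimated on $\{\lambda\le\delta\}$.

**Lemma 3.1.** *Assume that $r\in C^{3,1}$ and that $m$ is regular. Let $x\in\mathcal X$, and let $z$ be either an optimal continuation of $x$ or the continuation given by the rule. Then $z=O(\lambda)$ and $z=u+O(\lambda^2)$.*

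*Proof.* We first check that, for $\lambda\le\delta$ and $i\ge2$, the point $x_i$ maximises over $\xi\in\mathcal X$ a function
$$w_ir^\top(\xi)\tilde\theta^{i-1}+h_i(\xi),\qquad\text{where}\quad \operatorname{Lip}(h_i)=O\big(\sigma^2+E\{\|z\|\,\|e\|\mid\mathcal F_{i-1}\}\big). \tag{3.1}$$
For the rule this follows from (2.2), since $\tilde\theta^{i-1}=m+O(\lambda)$; here $h_N=0$.

For an optimal continuation, put $\xi$ in place of $x_i$ and keep the other points unchanged as functions of $e$. Almost surely, $\xi=x_i$ maximises $E\{\Phi\mid\mathcal F_{i-1}\}$. Otherwise some $\xi$ in a countable dense set would do better on an $\mathcal F_{i-1}$-event of positive probability, and using it on that event would increase $G$. Apart from the term $w_ir^\top(\xi)\tilde\theta^{i-1}$, $\xi$ enters $\Phi$ only through the factors $b_l$ in the products $[r(x_n)-r(0)]^\top b_le_l$ with $n>i$. This gives (3.1).

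As $z$ is bounded, $\operatorname{Lip}(h_i)=O(\lambda)$. Comparing $\xi=x_i$ with $\xi=0$ in (3.1) and using (2.3), we get
$$c\|x_i\|^2\le g(0)-g(x_i)\le O(\lambda)\|x_i\| .$$
Hence $z=O(\lambda)$, on $\{\lambda\le\delta\}$ and so everywhere. Now (3.1) gives $\operatorname{Lip}(h_i)=O(\lambda^2)$.

For $\lambda\le\delta$ the maximiser $x_i$ is interior, so the gradient of $r^\top(\cdot)\tilde\theta^{i-1}$ at $x_i$ is $O(\lambda^2)$. This gradient equals
$$\nabla g(x_i)+[D+O(\lambda)]^\top\sum_{l<i}[b_l^0+O(\lambda)]e_l=-Ax_i+Au_i+O(\lambda^2). \tag{3.2}$$
Thus $x_i=u_i+O(\lambda^2)$. □

The following is Theorem 3.2 of [8], with the smoothness assumption corrected.

**Theorem 3.2.** *Assume that $r\in C^{3,1}$. Let $0\le k\le N-2$ and let $\tilde\theta^k$ be regular. Then, uniformly in $x\in\mathcal X$,*
$$j_{k+1}(x)=J_{k+1}(x)+O(\sigma^4). \tag{3.3}$$
*The rule satisfies*
$$E\Big\{\sum_{i=k+1}^Nw_ir^\top(\bar x_i)\theta\;\Big|\;\mathcal F_k\Big\}=J_{k+1}(\bar x_{k+1})+O(\sigma^4), \tag{3.4}$$
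*and every maximiser $\hat x_{k+1}$ of $j_{k+1}$ satisfies*
$$\|\hat x_{k+1}-\bar x_{k+1}\|=O(\sigma^4). \tag{3.5}$$
*At step $N$ the rule is exactly optimal.*

*Proof.* The last assertion holds because $j_N=w_Nr^\top(\cdot)\tilde\theta^{N-1}$. For the others, take $k=0$.

*The gains.* Let $z$ be either continuation of Lemma 3.1. By Taylor's formula there is a cubic form $K$, with coefficients bounded in $x$, such that
$$T=K(z,e)+O(\lambda^4)=K(u,e)+O(\lambda^4). \tag{3.6}$$
Since $u$ is linear in $e$, $K(u,e)$ is odd in $e$ and has mean zero. Thus $E\,T=O(\sigma^4)$. Also $Q(z-u)=O(\lambda^4)$, so (2.8) gives $G(x,z)=J_1(x)+O(\sigma^4)$. For the optimal continuation this is (3.3). For the rule, with $x=\bar x_1$, it is (3.4).

*The design points.* Both $j_1$ and $J_1$ have the form $w_1g+\text{const}+O(\sigma^2)$. By (2.3), $\hat x_1$ and $\bar x_1$ tend to $0$, so they are interior for small $\sigma$. On a fixed ball around $0$ the Hessian of $J_1$ is below $-w_1A/2$, and $\nabla J_1(\bar x_1)=0$. It therefore suffices to prove that $\nabla J_1(\hat x_1)=O(\sigma^4)$.

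Let $\partial$ be the derivative in one coordinate of $x$, with $z$ and $e$ fixed, and put
$$\mathcal D=\partial+\sum_{i\ge2}(\partial u_i)^\top\nabla_{x_i}.$$
This operator is chosen so that $\mathcal D(z-u)=0$. Hence (2.6) gives
$$\mathcal D\Phi=\partial Q(u)+\mathcal DT. \tag{3.7}$$

Evaluate at $x=\hat x_1$ and an optimal continuation $z$. The first derivatives of $\Phi$ are $O(1+\|e\|)$, so we may differentiate under expectations. Optimality in $x$, and in each $x_i$ as in the proof of Lemma 3.1, gives
$$w_1\partial g(\hat x_1)+E\,\partial\Phi=0,\qquad E\{\nabla_{x_i}\Phi\mid\mathcal F_{i-1}\}=0\quad\text{where $x_i$ is interior}.$$
The last conditional expectation is $O(1+\lambda)$ and vanishes for $\lambda\le\delta$, so it is $O(\lambda^3)$. As $\partial u_i$ is $\mathcal F_{i-1}$-measurable and $O(\lambda)$, we obtain $w_1\partial g(\hat x_1)+E\,\mathcal D\Phi=O(\sigma^4)$. By (3.7) and (2.7), this says that
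$$\partial J_1(\hat x_1)=-E\,\mathcal DT+O(\sigma^4). \tag{3.8}$$

Now $\partial T$ is the second-order Taylor remainder of $\partial\Phi$, which is $C^{3,1}$ in $(z,e)$ by the description following (2.5). Likewise $\nabla_{x_i}T$ is the first-order remainder of the $C^{2,1}$ function $\nabla_{x_i}\Phi$, while $\partial u_i$ is linear in $e$. So $\mathcal DT$ also satisfies (3.6), with another cubic form. Its mean is $O(\sigma^4)$, and (3.5) follows. □

*Remark* 3.3. In [8], all of $\tilde\theta^0,\dots,\tilde\theta^{N-2}$ are assumed regular, which can seldom be verified in advance. Here only the current estimate has to be regular.

The proof also yields Corollary 3.4 of [8], for a whole class of penalties.

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, let each $x_i'$, $i>k$, maximise $w_ir^\top(\cdot)\tilde\theta^{i-1}+h_i$. Suppose that $h_i$ is determined by the past, and that $\operatorname{Lip}(h_i)=O(\sigma^2)$ whenever $\tilde\theta^{i-1}$ lies in a fixed neighbourhood of $\tilde\theta^k$. Then the expected gain of this strategy is $\max j_{k+1}+O(\sigma^4)$, and $\|x'_{k+1}-\hat x_{k+1}\|=O(\sigma^2)$.*

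*Proof.* Take $k=0$. The continuation satisfies (3.1), so the gain is $J_1(x_1')+O(\sigma^4)$ as before. Comparison with $\xi=0$ and (2.3) show that $x_1'$ and $\bar x_1$ are both $O(\sigma^2)$. Since $\nabla J_1(\bar x_1)=0$, we have $J_1(x_1')=\max J_1+O(\sigma^4)$. Now apply (3.3) and (3.5). □

## 4. EXTENSION TO TWICE DIFFERENTIABLE REGRESSORS

### 4.1. The bounds under the original assumption.

**Theorem 4.1.** *If $r$ is only of class $C^2$, Theorem 3.2 holds with $o(\sigma^2)$ in place of $O(\sigma^4)$.*

*Proof.* Write $o(\lambda^a)$ for a quantity bounded by $\lambda^a\omega(\lambda)$, where $\omega$ is a bounded function, independent of $x$ and $\sigma$, that tends to $0$ at $0$. The law of $\lambda/\sigma$ is fixed, so such a quantity has mean $o(\sigma^a)$ by dominated convergence.

Smoothness beyond $C^2$ was used only in (3.2) and in the estimates of $T$ and $\mathcal DT$. In (3.2) we now have $\nabla g(x_i)=-Ax_i+o(\lambda)$, whence $Q(z-u)=o(\lambda^2)$. The second derivatives of $\Phi$ and $\partial\Phi$ in $(z,e)$ are jointly continuous in $(x,z,e)$, and $z=O(\lambda)$ still holds. Thus $T$ and $\partial T$ are $o(\lambda^2)$, and $\nabla_{x_i}T=o(\lambda)$, so $\mathcal DT=o(\lambda^2)$. Insert these bounds in (2.8) and (3.8). □

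### 4.2. Example.

Fix $2<s<4$. Let $\varphi(t)=t^2/2+|t|^s$, and let $\psi(x)=\max_t\{xt-\varphi(t)\}$ be its convex conjugate. Since $\psi'$ is the inverse of $\varphi'$ and $\varphi''\ge1$, the function $\psi$ is $C^2$, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. For $s>3$ it is $C^3$, and $\psi'''$ is locally Hölder of exponent $s-3$. Take
$$\mathcal X=[-1,1],\quad r(x)=(1+x,\,-\psi(x))^\top,\quad m=(0,1)^\top,\quad\Omega=I,\quad N=2,\quad w_1=w_2=1 .$$
Then $g=-\psi$, $m$ is regular and $H=\operatorname{diag}(1,0)$. All the assumptions of [8, Theorem 3.2] hold.

Write $b_1(x)=r(x)/(1+\|r(x)\|^2)^{1/2}=(\beta(x),\gamma(x))^\top$, so that $\beta\ge0$, $\beta(0)=2^{-1/2}$ and $\beta'(0)=2^{-3/2}$. With $V(\theta)=\max_{\mathcal X}r^\top(\cdot)\theta$,
$$j_1=g+E\,V(m+b_1e),\qquad J_1=g+\sigma^2\beta^2/2 .$$
Near $m$, conjugacy gives $V(\theta)=\theta_1+\theta_2\varphi(\theta_1/\theta_2)$. Therefore
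$$V(m+b_1e)=\beta e+\tfrac12\beta^2e^2-\tfrac12\beta^2\gamma e^3+\beta^s|e|^s+R(x,e),$$
where $R$ and its Lipschitz constant in $x$ are $O(e^4+|e|^{s+1})$. For small $|e|$ this follows from the formula for $V$. For the other values of $e$ it holds because $V$ is globally Lipschitz.

Let $\kappa=E|e/\sigma|^s>0$. Taking expectations,
$$j_1=J_1+\kappa\sigma^s\beta^s+o(\sigma^s),$$
and the remainder also has Lipschitz constant $o(\sigma^s)$. Both maximisers tend to $0$, so optimality of $\hat x_1$ gives $J_1'(\hat x_1)=-\kappa\sigma^s(\beta^s)'(0)+o(\sigma^s)$. Since $J_1'(\bar x_1)=0$ and $J_1''=-1+o(1)$ between the two points,
$$j_1(\bar x_1)-J_1(\bar x_1)\sim\kappa\,2^{-s/2}\sigma^s,\qquad \hat x_1-\bar x_1\sim\frac s2\,\kappa\,2^{-s/2}\sigma^s .$$

For $N=2$, the left side of (3.4) is $j_1(\bar x_1)$. So the errors in (3.3), (3.4) and (3.5) all have exact order $\sigma^s$. Taking $s$ near $2$ shows that the exponent in Theorem 4.1 cannot be raised. Taking $3<s<4$ shows that the Lipschitz condition in Theorem 3.2 cannot be replaced by a Hölder condition of any exponent below one.

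## 5. CONCLUSIONS AND OPEN QUESTIONS

The function $J_{k+1}$ of Pronzato and Thierry is the value of a quadratic problem whose solution $u$ is linear in the innovations. Their rule and the optimal strategy both follow $u$ to first order. The square in (2.8) is then of order four, and the cubic term has mean zero by symmetry. Differentiating along a direction that leaves the square unchanged gives the bound on the design points.

The constants depend on the horizon and on the current state. The argument does not determine how fast $N$ may grow as $\sigma\to0$. Nor does it cover a current estimate whose maximiser is degenerate or lies on the boundary of $\mathcal X$.
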